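# An Exponentially Accurate Formula for the CRB-Rate Boundary of Full-Rank MIMO Integrated Sensing and Communications Above an SNR Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-input multiple-output (MIMO) integrated sensing and communications (ISAC), the Pareto boundary between the rate and the Miller-Chang Cramér-Rao bound (CRB) is defined by an optimization over waveform distributions. This paper replaces that optimization by an explicit formula. We consider an average power constraint, a general parametric sensing task, a communication channel of full column rank, $M$ transmit antennas, and block length $T\ge 2M$.

The formula is the Legendre transform of a water-filling term plus a Gaussian log-partition function of a debiased CRB. Its error is at most $(S/\mathrm{SNR})^{T/24}$ nats per block whenever the signal-to-noise ratio (SNR) of the weakest eigenmode is at least $S$. The threshold $S$ depends only on a normalized distance between the target CRB and its minimum. It does not otherwise depend on $M$, $T$, the channel, or the prior, and we do not compute its numerical value. At a fixed SNR above the threshold, the formula therefore becomes exact exponentially fast in $T$, even when $M$ grows in proportion to $T$.

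In the same regime, we construct an input density that is Pareto-optimal to this accuracy, approximate the output law of every optimal input, and show that the partition function is the integral of a log-concave function of an $M\times M$ matrix.

## I. Introduction

In integrated sensing and communications (ISAC), one transmitted block both carries data and probes a target. These uses conflict. Data require a random block, whereas the estimation error is convex in the Gram matrix of the block and is smallest when that matrix is fixed. A basic problem of the field is to determine the resulting tradeoff for a MIMO system.

Covariance-based designs such as [5] evaluate the CRB at the mean Gram matrix and so do not see this conflict. Xiong *et al.* [2] introduced the CRB-Rate region for random waveforms, studied its two corner points, and bounded the boundary between them. For the mean square error, [3] derived optimality conditions and excluded continuous full-support inputs away from the communication-optimal point. It also computed small cases by a Blahut-Arimoto algorithm, whose cost is exponential in the dimension.

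More recently, Wang [1] treated one transmit antenna, proved that the optimal power distribution is discrete whenever sensing has positive weight, and left the MIMO case open. Khan [4] determined the weighted MIMO objective up to $o(1)$ nats per block as $T\to\infty$. That result holds at every SNR under a regularity condition, but for a fixed number of antennas and a fixed channel.

The discreteness proof of [1], which follows Smith [6], rests on a mismatch. A Gaussian average of a function of the output is entire in the input, whereas the CRB has poles. In particular, the communication receiver has no unbiased estimator of the CRB. If it had one, the sensing constraint would become a constraint on the output. The maximum-entropy argument for Gaussian capacity would then solve the problem, provided that some input produces the maximum-entropy output.

We show that above an SNR threshold both obstacles are exponentially small. In operator norm, the poles lie at a dimension-free distance from every well-conditioned block. Weak noise travels that far only with probability exponentially small in $T$. The paper is organized as follows.

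- Section II presents the model, with a full-column-rank communication channel and an average power constraint.
- Section III contains the main results, all of which require the SNR threshold.
  - Theorem 1 gives the weighted Pareto objective with a non-asymptotic, exponentially small error.
  - Theorem 2 constructs an input that attains it, describes the outputs of all near-optimal inputs, and establishes log-concavity.
  - Theorem 3 gives the rate as a function of the CRB, outside a neighborhood of the sensing-optimal point.
- Section IV specializes to target response matrix estimation, where rank-deficient channels can also be treated.
- Section V concludes the paper.

The results neither contain nor follow from [4]. They need a high SNR, but their error is exponentially small and uniform in the number of antennas.

Several ingredients are known. Removing bias by adding imaginary Gaussian noise is due to Stefanski [7]. The converse is a duality bound in the sense of [8]. The achievability proof uses the martingale property of Föllmer's drift [9]. It is motivated by work in free probability on matrix heat flows, which become first-order equations in high dimension [10], [11]. The main new technical step is a dimension-free bound on the first $T$ Taylor coefficients of the logarithm of a matrix heat flow (Lemma 6).

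*Notations:* $\jmath$ is the imaginary unit and $\dagger$ is the Hermitian transpose. $\mathbb G_\Sigma$ is the law of an $M\times T$ matrix with independent $\mathcal{CN}(0,\Sigma/T)$ columns, and $\mathbb G:=\mathbb G_I$. Logarithms are natural.

*Operators:* $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms, and $s_{\min}$ is the least singular value. Gradients refer to the real inner product $\langle x,h\rangle=\Re\operatorname{tr}(x^\dagger h)$, and $\mathrm D$ denotes differentials. Lipschitz constants of scalar functions refer to the nuclear norm, so they bound the operator norm of the gradient. $\mathrm{KL}$ is relative entropy, and $\mathbb E[g;\mathcal E]:=\mathbb E[g\mathbf 1_{\mathcal E}]$.

## II. System Setup

### A. Measurement Model

We use the model of [2]. A block $X\in\mathbb C^{M\times T}$ with $M<T$ produces

$$Y_{\rm c}=H_{\rm c}X+Z_{\rm c},\qquad Y_{\rm s}=H_{\rm s}(\eta)X+Z_{\rm s}. \tag{1}$$

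The noises have independent $\mathcal{CN}(0,1)$ entries. The sensing receiver knows $X$ and estimates $\eta\in\mathbb R^L$. The channel $H_{\rm c}$ is deterministic, known at both ends, and of full column rank. Put

$$N:=(H_{\rm c}^\dagger H_{\rm c})^{-1},\qquad \gamma:=1/\|N\|.$$

The zero-forcing output $NH_{\rm c}^\dagger Y_{\rm c}=X+N^{1/2}Z$ is a sufficient statistic, where $Z$ has independent $\mathcal{CN}(0,1)$ entries. The power constraint is $\mathbb E\|X\|_F^2\le MT\rho$, so $\gamma\rho$ is the SNR of the weakest eigenmode. For $M=1$, this is the model of [1] under its general power constraint.

### B. ISAC Performance Metric

*1) Communications Metric:* We use the mutual information per block, $\mathcal I[\mathbb P]:=I(X;Y_{\rm c})$, where $\mathbb P$ is the input law. The rate is $\mathcal I/T$.

*2) Sensing Metric:* The Bayesian Fisher information matrix is $F_{\rm p}+\Phi(XX^\dagger)$, where $F_{\rm p}\succeq0$ comes from the prior and

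$$[\Phi(R)]_{jk}:=2\Re\,\mathbb E\operatorname{tr}\big(\partial_jH_{\rm s}\,R\,\partial_kH_{\rm s}^\dagger\big).$$

We assume $F_{\rm p}+\Phi(I)\succ0$, which allows $F_{\rm p}=0$. For a nonzero weight $W\succeq0$, define

$$\phi(R):=\operatorname{tr}\big\{W(F_{\rm p}+\Phi(R))^{-1}\big\},\qquad \xi[\mathbb P]:=\mathbb E\,\phi(XX^\dagger). \tag{2}$$

For singular $R\succeq 0$, set $\phi(R):=\lim_{a\downarrow0}\phi(R+aI)$. The function $\phi$ is convex and non-increasing in the semidefinite order, and $\phi(aR)\le\phi(R)/a$ for $0<a\le1$. Extending $\Phi$ complex-linearly from the Hermitian matrices makes $\phi$ a rational function of an arbitrary complex matrix.

The sensing task enters our error bounds through two quantities only:

$$d:=\max\Big\{\frac LM,\ \max_{a\in\mathbb C^M}\operatorname{rank}\Phi(aa^\dagger)\Big\},\qquad \omega(s):=\lambda_{\max}\big(W(F_{\rm p}+\Phi(sI))^{-1}\big).$$

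The rank counts the parameter combinations that one beam can probe, and $d\le L$. The number $\omega(s)$ is the largest weighted error under isotropic illumination.

## III. Main Theoretical Results

Give power a price $\nu>0$ and sensing a price $\beta\ge0$. The Pareto problem is

$$\mathcal V(\nu,\beta):=\sup_{\mathbb P}\big\{\mathcal I[\mathbb P]-\nu\,\mathbb E\|X\|_F^2-\beta\,\xi[\mathbb P]\big\}, \tag{3}$$

over inputs with finite power and finite $\xi$. Normalize by setting $x:=\sqrt{\nu/T}\,X$ and $\Theta:=\nu N$. The channel and the sensing cost become

$$y=x+z,\quad z\sim\mathbb G_\Theta,\qquad f(x):=\frac\beta T\,\phi\Big(\frac T\nu xx^\dagger\Big).$$

**Lemma 1.** Let $\mathbb P_y$ be the law of $y$. The objective in (3) equals $\mathcal W-\mathcal C[\mathbb P]$, where

$$\mathcal W:=T(\operatorname{tr}\Theta-\log\det\Theta-M),\qquad \mathcal C[\mathbb P]:=\mathrm{KL}(\mathbb P_y\|\mathbb G)+T\,\mathbb Ef(x). \tag{4}$$

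*Proof.* We have $\mathcal I=h(y)-h(z)$, with $h(z)=T\log\det(\pi e\Theta/T)$ and

$$h(y)=MT\log(\pi/T)+T\,\mathbb E\|x\|_F^2+T\operatorname{tr}\Theta-\mathrm{KL}(\mathbb P_y\|\mathbb G).$$

Since $\nu\|X\|_F^2=T\|x\|_F^2$, the claim follows. ∎

### A. The Pareto Value

Define a noise parameter and a normalized sensing price by

$$\delta:=(\nu/\gamma)^{1/12},\qquad B:=\frac{\beta d}{T}\,\omega(T/\nu).$$

The *debiased CRB* is the cost evaluated at the output plus imaginary noise:

$$u(y):=\frac\beta T\,\mathbb E_{z\sim\mathbb G_\Theta}\Big[\phi\Big(\frac T\nu(y+\jmath z)(y-\jmath z)^\dagger\Big)\ \Big|\ \|z\|\le\delta^2\Big]. \tag{5}$$

For small $\delta$, it is a real, smooth function of $yy^\dagger$ near the set $\{s_{\min}(y)\ge\delta\}$; see Appendix A. Put

$$\mathcal Z:=\mathbb E_{y\sim\mathbb G}\big[e^{-Tu(y)};\ s_{\min}(y)\ge\delta\big],\qquad \widehat{\mathcal V}(\nu,\beta):=\mathcal W+\log\mathcal Z. \tag{6}$$

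**Theorem 1 (Pareto Value).** There is an absolute constant $C_0$ with the following property. For every system of Section II, if

$$B\delta\le1\qquad\text{and}\qquad \varepsilon:=C_0^T\delta^{T-M}\le1, \tag{7}$$

then

$$\big|\mathcal V(\nu,\beta)-\widehat{\mathcal V}(\nu,\beta)\big|\le\varepsilon .$$

*Proof.* See Appendices C and D. ∎

*Remark 1.* For $T\ge2M$ and $\delta\le1$, we have $\varepsilon\le(C_0^2\delta)^{T/2}$. Condition (7) then holds once the water level $1/\nu$ exceeds the largest noise level $1/\gamma$ by a factor depending only on $B$. The error $\varepsilon$ refers to the whole block of $MT$ symbols.

### B. Structure of Near-Optimal Distributions

Let $\mathbb Q$ be the law with density $\mathcal Z^{-1}e^{-Tu}\mathbf 1\{s_{\min}\ge\delta\}$ relative to $\mathbb G$. To obtain an input whose output is close to $\mathbb Q$, we run the heat flow backward on the logarithm of this density.

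Put $A:=(I-\Theta)^{-1}$, $\Gamma:=A-I$, and $\mathcal Ag:=\frac12\mathbb E_{\zeta\sim\mathbb G_\Gamma}\mathrm D^2g[\zeta,\zeta]$. Starting from $u_0:=u$, define

$$(k+1)u_{k+1}:=\mathcal Au_k-\frac14\sum_{i+j=k}\langle\nabla u_i,\Gamma\nabla u_j\rangle,\qquad v:=\sum_{k=0}^T(-1)^ku_k. \tag{8}$$

**Theorem 2 (Inputs and Outputs).** Under (7), the following hold.

1. The input
$$\mathbb P^\circ(\mathrm dx)\ \propto\ e^{-Tv(Ax)}\,\mathbf 1\{s_{\min}(Ax)\ge\delta\}\ \mathbb G_{I-\Theta}(\mathrm dx) \tag{9}$$
attains the supremum in (3) to within $\varepsilon$.
2. If an input attains that supremum to within $\Delta$, its output law is within total variation distance $\sqrt{\Delta+\varepsilon}$ of $\mathbb Q$.
3. Under $\mathbb Q$, the Gram matrix $yy^\dagger$ has a log-concave density.

*Proof.* See Appendix D for parts 1 and 2, and Appendix E for part 3. ∎

*Remark 2.* The input (9) is invariant under right multiplication by unitary matrices. Its directional component is therefore uniform over the semi-unitary matrices, while its Gram matrix has a density. For $M=1$ and a nontrivial sensing cost, the exact optimizer has a discrete power distribution [1]. Under (7), this discreteness is worth at most $\varepsilon$ nats per block.

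*Remark 3.* By part 3, $\mathcal Z$ is the integral of a log-concave function of $M^2$ real variables, whatever the block length. This is the class of integrals addressed by randomized algorithms such as [12]. We do not analyze running times here.

### C. The CRB-Rate Boundary

Let $\mathcal I^\star(\rho,\xi_0)$ be the supremum of $\mathcal I[\mathbb P]$ subject to $\mathbb E\|X\|_F^2\le MT\rho$ and $\xi[\mathbb P]\le\xi_0$. By convexity, the least feasible CRB is

$$\xi^\star:=\min\{\phi(R):R\succeq0,\ \operatorname{tr}R\le MT\rho\}.$$

We measure the distance from it in units of $\bar\xi:=Md\,\omega(T\rho)$. Note that $\xi^\star\le\phi(T\rho I)\le\bar\xi$.

**Theorem 3 (CRB-Rate Boundary).** For every $\theta\in(0,1)$ there are constants $\Lambda$ and $S$, depending only on $\theta$, with the following property. If $T\ge2M$, $\gamma\rho\ge S$, and $\xi_0\ge\xi^\star+\theta\bar\xi$, then

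$$\Big|\mathcal I^\star(\rho,\xi_0)-\inf_{\nu,\beta}\big\{\widehat{\mathcal V}(\nu,\beta)+\nu MT\rho+\beta\xi_0\big\}\Big|\le\Big(\frac S{\gamma\rho}\Big)^{T/24}, \tag{10}$$

where the infimum is over $0<\nu\le\Lambda/\rho$ and $0\le\beta\le\Lambda MT/\bar\xi$.

*Proof.* See Appendix F. ∎

*Remark 4.* At any fixed SNR above $S$, the error in (10) decays exponentially in $T$, however $M\le T/2$ varies. The ratio $\bar\xi/\xi^\star$ equals one for the task of Section IV. For other tasks it may grow with $M$, and the excluded neighborhood of $\xi^\star$ is then wider in relative terms.

## IV. Case Study on Target Response Matrix Estimation

Let $\eta$ consist of the real and imaginary parts of $H_{\rm s}\in\mathbb C^{N_{\rm s}\times M}$, whose entries are independent $\mathcal{CN}(0,1/p)$, and let $W=I$. Then

$$\phi(R)=N_{\rm s}\operatorname{tr}(pI+R)^{-1},\qquad d=2N_{\rm s},\qquad \omega(s)=\frac1{2(p+s)}.$$

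Here the Bayesian CRB equals the minimum mean square error, and $p=0$ gives the classical CRB. We obtain $\bar\xi=\xi^\star=MN_{\rm s}/(p+T\rho)$.

For $T\ge2M$ and any full-column-rank channel with $\gamma\rho\ge S$, Theorem 3 thus gives the boundary at every $\xi_0\ge(1+\theta)\xi^\star$. One threshold serves all array sizes and all priors $p$.

For this task, the weighted problem (3) does not need the rank assumption.

**Proposition 1.** Let $H_{\rm c}$ have rank $r\ge1$, and let $\mathcal V_r$ be the value (3) of the $r$-antenna system formed by its nonzero eigenmodes. Then

$$\mathcal V(\nu,\beta)=\mathcal V_r(\nu,\beta)-(M-r)\inf_{s>0}\Big\{\nu s+\frac{\beta N_{\rm s}}{p+s}\Big\}.$$

Theorem 1 evaluates $\mathcal V_r$ whenever the reduced system satisfies (7).

*Proof.* In the basis of right singular vectors of $H_{\rm c}$, the mutual information depends only on the first $r$ rows $X_1$ of $X$. The pinching inequality gives

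$$\operatorname{tr}(pI+XX^\dagger)^{-1}\ge\operatorname{tr}(pI+X_1X_1^\dagger)^{-1}+\sum_{i>r}\big(p+[XX^\dagger]_{ii}\big)^{-1}.$$

Equality holds when the remaining rows are orthogonal to each other and to $X_1$, which is possible since $T>M$. Their energies can then be optimized separately. (The case $r=1$ appears in [4].) ∎

*Remark 5.* Write $R=(T/\nu)yy^\dagger$ and $G=(pI+R)^{-1}$. Ignoring the truncation, the term of (5) that is quadratic in $z$ adds to $\phi(R)$ the amount

$$N_{\rm s}\big[(T-\operatorname{tr}GR)\operatorname{tr}(NG^2)-\operatorname{tr}(G^2R)\operatorname{tr}(NG)\big].$$

At $p=0$ and $R=T\rho I$, this is a fraction $(1-2M/T)\operatorname{tr}N/(M\rho)$ of $\phi(R)$. This illustrates that the debiasing is a finite-SNR effect that need not fade as the dimensions grow.

## V. Conclusion

For full-column-rank channels above an SNR threshold, we have expressed the MIMO CRB-Rate boundary through a log-concave integral, with an error exponentially small in the block length when $T\ge2M$. We have also constructed inputs that attain the weighted objective to this accuracy.

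Several problems remain open. The constants obtained from our proofs are large, and the sharp threshold is unknown. The results do not cover low SNR, the neighborhood of the sensing-optimal point, or peak constraints. They also do not decide whether the exact MIMO optimizer has a discrete Gram matrix.

## Appendix A: Analytic Bounds on the Sensing Cost

In Appendices A–E, (7) is in force, and $C$ denotes absolute constants that do not depend on $C_0$. Since (7) gives $\delta\le1/C_0$, we may take $\delta$ as small as needed. We use two terms throughout.

- A quantity is *negligible* if its modulus is at most $C^T\delta^{T-M}$. Powers of $T$ are absorbed by $C^T$. For large $C_0$, each of the finitely many negligible quantities below is at most $\varepsilon/10$.
- An event is *rare* if its probability is at most $C^T\delta^{2(T-M+1)}$. Since $T-M\ge1$, a function bounded by $CM\delta^{-3}$ has a negligible integral over a rare event.

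Let $n_j(x)$ count the singular values of $x$ below $j\delta$, and let $\mathcal G_j:=\{x:n_j(x)=0\}$.

A standard complex Gaussian $M\times T$ matrix satisfies $\mathbb E\|Z\|\le3\sqrt T$ and $\Pr(\|Z\|>(3+r)\sqrt T)\le e^{-Tr^2}$ [13]. We have $\|\Theta\|=\delta^{12}$ and $\|\Gamma\|\le2\delta^{12}$. Hence, for $z\sim\mathbb G_\Theta$ or $z\sim\mathbb G_\Gamma$,

$$\big(\mathbb E\|z\|^{2T}\big)^{1/(2T)}\le C\delta^6,\qquad \Pr(\|z\|>\delta^2/2)\le e^{-T/\delta}. \tag{A.1}$$

In particular, the last event is rare.

Regard the matrices as a real vector space, and complexify it with a new imaginary unit $\mathrm i$. Give the complexification the norm

$$\|a+\mathrm ib\|:=\max_{\|k\|_*\le1}|\langle a,k\rangle+\mathrm i\langle b,k\rangle|,$$

which lies between $\max(\|a\|,\|b\|)$ and $\|a\|+\|b\|$. Points with $b=0$ are called real. The rational extension of $f$ is

$$f(a+\mathrm ib)=\frac\beta T\,\phi\Big(\frac T\nu(a+\jmath b)(a-\jmath b)^\dagger\Big).$$

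Thus $u(y)=\mathbb E[f(y+\mathrm iz)\mid\|z\|\le\delta^2]$. The symmetry of $z$ makes $u$ real at real points, and its right-unitary invariance makes $u$ a function of $yy^\dagger$.

**Lemma 2 (Distance to the Poles).** Let $x$ have full row rank and any number of columns. Put $P=(xx^\dagger)^{1/2}$ and $s=\min(1,s_{\min}(x))$. Then $F(h):=f(x+Ph)$ is holomorphic on $\|h\|<1/8$, and there

$$|F|\le CMBs^{-2},\qquad\|\nabla F\|\le CBs^{-2}.$$

*Proof.* For $a\in\mathbb R^L$, let $\mathcal L_xa:=\sqrt{2T/\nu}\sum_ja_j(\partial_jH_{\rm s})x$. This lies in the real Hilbert space of square-integrable matrix functions of $\eta$. The Fisher matrix is $J(x)=F_{\rm p}+\mathcal L_x^\top\mathcal L_x$, and $\mathcal L_x$ is linear in $x$.

With $J=J(x)$, put $\tilde{\mathcal L}_k=\mathcal L_kJ^{-1/2}$ and $\tilde W=J^{-1/2}WJ^{-1/2}$. Since $J\succeq s^2\big(F_{\rm p}+\Phi(\frac T\nu I)\big)$, we have $\|\tilde W\|\le s^{-2}\omega(T/\nu)$. Also $\|\tilde{\mathcal L}_x\|\le1$.

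For real $h$, the inequality $Phh^\dagger P\preceq\|h\|^2xx^\dagger$ gives $\|\tilde{\mathcal L}_{Ph}\|\le\|h\|$. For complex $h$ in the ball, it follows that $\|\tilde{\mathcal L}_{Ph}\|\le1/4$. Therefore $\tilde J:=J^{-1/2}J(x+Ph)J^{-1/2}$ satisfies $\|\tilde J-I\|\le9/16$, and $\|\tilde J^{-1}\|\le3$. The bound on $F=\frac\beta T\operatorname{tr}(\tilde W\tilde J^{-1})$ follows from $L\le Md$.

For real $k$ of rank one and norm one,

$$\mathrm DF(h)[k]=-\frac{2\beta}T\operatorname{tr}\big(\tilde W\tilde J^{-1}\tilde{\mathcal L}_{x+Ph}^\top\tilde{\mathcal L}_{Pk}\tilde J^{-1}\big).$$

The operator $\tilde{\mathcal L}_{Pk}$ has rank at most $d$ and norm at most one, so $|\mathrm DF(h)[k]|\le CBs^{-2}$. The convex hull of such $k$ is the nuclear unit ball, which gives the gradient bound. ∎

Now let $x\in\mathcal G_1$, and recall that $B\le1/\delta$. The function $u(x+Ph)$ averages $F(h+\mathrm iP^{-1}z)$ over shifts of norm at most $\delta$ and mean norm at most $C\delta^5$. Lemma 2 and Cauchy's estimate give

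$$|u|\le CM\delta^{-3},\quad\|\nabla u\|\le C\delta^{-4}\quad\text{on the complex ball of radius }\delta/16\text{ about }x, \tag{A.2}$$

$$\|\nabla_h(u-f)(x+Ph)\|\le C\delta^2\quad\text{for }\|h\|<1/16. \tag{A.3}$$

In particular, $\|\nabla(u-f)\|\le C\delta$ on $\mathcal G_1$.

**Lemma 3 (Extension to Ill-Conditioned Blocks).**

(a) There is a smooth function $\tilde f$ with $0\le\tilde f\le f$ and $\tilde f=f$ on $\mathcal G_1$. It is non-increasing in each singular value when the singular vectors are fixed, and

$$\tilde f\le CM\delta^{-3},\qquad\|\nabla\tilde f\|\le C\delta^{-4},\qquad|\mathrm D^2\tilde f[h,k]|\le C\delta^{-5}\|h\|\|k\|_*.$$

(b) Let $w$ be a smooth function of $xx^\dagger$ near $\mathcal G_1$, with $|w|\le CM\delta^{-3}$ and $\|\nabla(w-f)\|\le1/4$ on $\mathcal G_1$. Then $w$ extends from $\mathcal G_1$ to a function $\tilde w=\tilde f+g$ on all matrices, where $g$ is $\frac12$-Lipschitz and $|\tilde w|\le CM\delta^{-3}$.

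*Proof.* (a) Fix a smooth even function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1/3$, $|\chi'|\le1$, and $\chi=1/3$ on $[0,1/3]$. Then $s^2+\chi(s)^2$ is non-decreasing for $s\ge0$ and at least $1/9$. Append $M$ columns to $x$ by setting

$$\hat x:=\big[x,\ \delta\chi\big((xx^\dagger)^{1/2}/\delta\big)\big],\qquad\tilde f(x):=f(\hat x).$$

The order properties follow from the monotonicity of $\phi$, and $s_{\min}(\hat x)\ge\delta/3$.

The appended block is a corner of $\delta\chi(\mathcal H/\delta)$, where $\mathcal H=\begin{pmatrix}0&x\\x^\dagger&0\end{pmatrix}$. Write $\chi$ as a Fourier integral and apply Duhamel's formula to the unitary matrices $e^{\jmath\tau\mathcal H/\delta}$. This gives

$$\|\mathrm D\hat x[h]\|\le C\|h\|,\quad\|\mathrm D\hat x[k]\|_*\le C\|k\|_*,\quad\|\mathrm D^2\hat x[h,k]\|_*\le C\delta^{-1}\|h\|\|k\|_*.$$

Lemma 2, Cauchy's estimate, and the chain rule give the stated bounds.

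(b) Write $w-f=\varphi(xx^\dagger)$. The gradient bound reads $\|\varphi'(R)R^{1/2}\|\le1/8$ for $R\succeq\delta^2I$. Take $x,x'\in\mathcal G_1$, and put $h=x'-x$ and $R_a=(1-a)xx^\dagger+ax'x'^\dagger$. Then $R_a\succeq\delta^2I$ and $\dot R_a=x'h^\dagger+hx^\dagger$. Moreover,

$$\|\varphi'(R_a)x'\|\le\frac1{8\sqrt a},\qquad\|\varphi'(R_a)x\|\le\frac1{8\sqrt{1-a}}.$$

Integrating over $a\in[0,1]$ shows that $w-f$ is $\frac12$-Lipschitz on $\mathcal G_1$. Take its McShane extension $\inf_{x'\in\mathcal G_1}\{(w-f)(x')+\frac12\|x-x'\|_*\}$, and truncate it at $\pm\sup_{\mathcal G_1}|w-f|$. ∎

## Appendix B: Small Singular Values

**Lemma 4.** Let $\tilde w$ be as in Lemma 3(b), let $\Sigma\succeq I$, and let $x$ have a law proportional to $e^{-T\tilde w}\mathbb G_\Sigma$. Then

$$\Pr(s_{\min}(x)\le r)\le C^Tr^{2(T-M+1)}\qquad(0<r\le1),$$

and $\log\mathbb Ee^{Tn_3(x)}$ is negligible.

*Proof.* Use singular value coordinates with unordered squared singular values $\sigma_1,\dots,\sigma_M$. Given the singular vectors and all $\sigma_j$ with $j\ne i$, the density of $\sigma_i$ is

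$$q(\sigma)\propto\sigma^{T-M}\prod_{j\ne i}(\sigma-\sigma_j)^2\,e^{-T\Psi(\sigma)},\qquad\Psi=\tilde f+g+\operatorname{tr}(x^\dagger\Sigma^{-1}x).$$

Let $\sigma\le1\le\sigma'\le2$. Since $\tilde f$ is non-increasing and $g$ is $\frac12$-Lipschitz, $\Psi(\sigma')-\Psi(\sigma)\le3$. In addition,

$$\int_1^2\log|\sigma'-\sigma_j|\,\mathrm d\sigma'\ge\log(1+\sigma_j)-C\ge\log|\sigma-\sigma_j|-C.$$

Jensen's inequality now gives $1\ge\int_1^2q\ge C^{-T}\sigma^{-(T-M)}q(\sigma)$. The conditional probability of $\sigma_i\le r^2$ is therefore at most $\pi(r):=C^Tr^{2(T-M+1)}$. A union bound proves the first claim.

Any $k$ specified singular values are all at most $r$ with probability at most $\pi(r)^k$. Expanding $\prod_i\big(1+e^T\mathbf 1\{\sigma_i<9\delta^2\}\big)$ gives $\mathbb Ee^{Tn_3}\le(1+e^T\pi(3\delta))^M$, which proves the second claim. ∎

## Appendix C: The Converse

Let $\tilde u$ be the extension of $u$ given by Lemma 3(b). Its bias is

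$$b(x):=\mathbb E_{z\sim\mathbb G_\Theta}\tilde u(x+z)-\tilde f(x).$$

**Lemma 5.** The number $b_0:=\sup_{\mathcal G_2}|b|$ is negligible. For every $x$,

$$\mathbb E\big[(\tilde u-n_3)(x+z)\big]\le f(x)+b_0. \tag{C.1}$$

*Proof.* Let $x\in\mathcal G_2$, let $z'$ be an independent copy of $z$, and put $\mathcal E=\{\|z+\mathrm iz'\|\le\delta^2\}$. Its complement is rare by (A.1). On $\mathcal E$, the conditioning event in (5) holds for $z'$, and $x+z\in\mathcal G_1$. All the integrands involved are bounded by $CM\delta^{-3}$. Hence $\mathbb E\tilde u(x+z)$ differs negligibly from $\mathbb E[f(x+z+\mathrm iz');\mathcal E]$.

Both $\mathcal E$ and the law of $z+\mathrm iz'$ are invariant under multiplication by $e^{\mathrm i\tau}$. Averaging over $\tau$ and using the mean value property gives

$$\mathbb E[f(x+z+\mathrm iz');\mathcal E]=f(x)\Pr(\mathcal E).$$

This proves that $b_0$ is negligible.

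By Lemma 3, $b$ is Lipschitz with constant $\frac12+C\delta^{-5}\mathbb E\|z\|\le1$. Raising the small singular values of an arbitrary $x$ to $2\delta$ moves it into $\mathcal G_2$, by a nuclear distance of at most $2\delta\,n_2(x)$. Thus $b(x)\le b_0+2\delta\,n_2(x)$.

By Weyl's inequality, $n_3(x+z)\ge n_2(x)$ whenever $\|z\|\le\delta$. Hence $\mathbb En_3(x+z)\ge n_2(x)/2$. Together with $\tilde f\le f$, these bounds give (C.1). ∎

Put $\mathcal Z_j:=\mathbb E_{\mathbb G}[e^{-Tu};\mathcal G_j]$. Let $\mathbb Q'$ have density $e^{-T(\tilde u-n_3)}/\mathcal Z'$ relative to $\mathbb G$. Applying Lemma 4 to $\tilde u$ gives

$$\mathcal Z_3\le\mathcal Z_2\le\mathcal Z\le\mathbb E_{\mathbb G}e^{-T\tilde u}\le\mathcal Z',\qquad\log(\mathcal Z'/\mathcal Z_3)\ \text{is negligible}. \tag{C.2}$$

For any input, (C.1) yields

$$\begin{aligned}\mathcal C[\mathbb P]&\ge\mathrm{KL}(\mathbb P_y\|\mathbb G)+T\,\mathbb E(\tilde u-n_3)(y)-Tb_0\\&=\mathrm{KL}(\mathbb P_y\|\mathbb Q')-\log\mathcal Z'-Tb_0\\&\ge\mathrm{KL}(\mathbb P_y\|\mathbb Q')-\log\mathcal Z-\varepsilon/10.\end{aligned} \tag{C.3}$$

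## Appendix D: Achievability and Proofs of Theorems 1 and 2

### A. Bounds on the Backward Series

**Lemma 6.** Let $0\le k\le T$. On the complex ball of radius $\delta/32$ about any point of $\mathcal G_1$,

$$\|\nabla u_k\|\le C\delta^{5k-4}.$$

*Proof.* We first derive a stochastic representation of $\nabla u_k$ and then bound it.

*Representation.* Let $(\zeta_\tau)_{0\le\tau\le1}$ be a matrix Brownian motion with $\zeta_1\sim\mathbb G_\Gamma$ and filtration $\mathcal F_\tau$. Its generator is $\mathcal A$. Fix a real point $x$ in the ball. Choose a smooth, compactly supported function $\bar u$ that equals $u$ near $x$, and put

$$w_s:=-\frac1T\log\mathbb Ee^{-T\bar u(\cdot+\zeta_s)},\qquad0\le s\le1.$$

This function is smooth up to $s=0$, has bounded derivatives, and solves

$$\partial_sw=\mathcal Aw-\tfrac14\langle\nabla w,\Gamma\nabla w\rangle. \tag{D.1}$$

By (8), its Taylor coefficients at $s=0$ are the $u_k$ near $x$.

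For $0<t\le1$, solve

$$\mathrm dh(\tau)=t\,\mathrm d\zeta_\tau-\tfrac12t^2\,\Gamma\nabla w_{t^2(1-\tau)}(x+h(\tau))\,\mathrm d\tau,\qquad h(0)=0.$$

Itô's formula and the gradient of (D.1) show that $\nabla w_{t^2(1-\tau)}(x+h(\tau))$ is a martingale. With $h=h(1)$, we obtain

$$h=t\zeta_1-\frac{t^2}2\Gamma\int_0^1\mathbb E[\nabla\bar u(x+h)\mid\mathcal F_\tau]\,\mathrm d\tau,\qquad\nabla w_{t^2}(x)=\mathbb E\nabla\bar u(x+h). \tag{D.2}$$

Thus $h=t\zeta_1+O(t^2)$ in every $L^p$. If $h$ has an expansion in $t$ to order $j$, Taylor's theorem gives one for $\nabla\bar u(x+h)$ to order $j$. Then (D.2) gives one for $h$ to order $j+2$. Hence there are asymptotic expansions $h\sim\sum_{j\ge1}t^jh_j$ and $\nabla\bar u(x+h)\sim\sum_{j\ge0}t^jg_j$ in every $L^p$.

Write $\mathcal T_l:=\mathrm D^l\nabla u(x)/l!$. Matching coefficients gives $g_0=\mathcal T_0$, $h_1=\zeta_1$, and

$$\begin{gathered}h_{j+2}=-\frac\Gamma2\int_0^1\mathbb E[g_j\mid\mathcal F_\tau]\,\mathrm d\tau,\qquad g_j=\sum_{l\ge1}\ \sum_{j_1+\dots+j_l=j}\mathcal T_l[h_{j_1},\dots,h_{j_l}]\quad(j\ge1),\\ \nabla u_k(x)=\mathbb Eg_{2k}.\end{gathered} \tag{D.3}$$

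The right side of the last identity is a polynomial in $\mathcal T_0,\dots,\mathcal T_{2k}$. Both sides are therefore holomorphic in $x$, and the identity extends to the complex ball.

*Estimate.* By (A.2), Cauchy's estimate, and polarization, the multilinear norms satisfy $\|\mathcal T_l\|\le K\varrho^{-l}$, where $K=C\delta^{-4}$ and $\varrho=\delta/100$.

For $j\le2T$, let $a_j$ and $c_j$ be the $L^{2T/j}$ norms of $\|h_j\|$ and $\|g_j\|$, with $c_0=\|\mathcal T_0\|$. These exponents are matched to Hölder's inequality for the products in (D.3). Conditional expectation is a contraction in each of these norms. Using (A.1), we get

$$a_1\le C\delta^6,\qquad a_{j+2}\le\delta^{12}c_j,\qquad c_j\le K\sum_{l\ge1}\varrho^{-l}\sum_{j_1+\dots+j_l=j}a_{j_1}\cdots a_{j_l}\quad(j\ge1).$$

Put $t_0=\delta^{-5/2}$. We claim that $\sum_{j\le n}a_jt_0^j\le\varrho/2$ for all $n\le2T$. This is trivial for $n=0$. If it holds for $n$, then

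$$\sum_{j\le n}c_jt_0^j\le K\sum_{l\ge0}2^{-l}=2K.$$

For $n<2T$, it follows that

$$\sum_{j\le n+1}a_jt_0^j\le C\delta^6t_0+2K\delta^{12}t_0^2\le C\delta^3\le\varrho/2.$$

This proves the claim. Consequently $\|\nabla u_k\|\le c_{2k}\le2Kt_0^{-2k}=C\delta^{5k-4}$. ∎

Combine Lemma 6 with Cauchy's estimate and $\|\cdot\|_*\le M\|\cdot\|$. On $\mathcal G_1$, for indices at most $T$, this gives

$$|\mathcal Au_k|\le CM\delta^{5k},\qquad|\langle\nabla u_i,\Gamma\nabla u_j\rangle|\le CM\delta^{5(i+j)}. \tag{D.4}$$

By (8), $|u_{k+1}|\le CM\delta^{5k}$ as well.

From now on, let $w_s:=\sum_{k\le T}s^ku_k$ for $-1\le s\le0$, so that $w_0=u$ and $w_{-1}=v$. On $\mathcal G_1$, we have $|w_s|\le CM\delta^{-3}$ and $\|\nabla(w_s-f)\|\le C\delta$. Furthermore, $w$ solves (D.1) up to the residual

$$-s^T\mathcal Au_T+\frac14\sum_{\substack{i,j\le T\\ i+j\ge T}}s^{i+j}\langle\nabla u_i,\Gamma\nabla u_j\rangle, \tag{D.5}$$

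which is negligible by (D.4).

### B. Running the Flow Forward

Let $\tilde v$ be the extension of $v$ given by Lemma 3(b), and define

$$\psi_s:=-\frac1T\log\mathbb Ee^{-T\tilde v(\cdot+\zeta_{1+s})},\qquad-1\le s\le0.$$

These functions inherit from $\tilde v$ the bound $CM\delta^{-3}$ and the Lipschitz constant $C\delta^{-4}$. They solve (D.1) exactly for $s>-1$.

**Lemma 7.** The number $\sup_{\mathcal G_2}|\psi_0-u|$ is negligible.

*Proof.* On $\mathcal G_1$, the difference $\psi-w$ vanishes at $s=-1$. Up to the residual (D.5), it solves a linear parabolic equation with generator $\mathcal A$ and drift $-\frac14\Gamma\nabla(\psi+w)$. This drift has operator norm at most $C\delta^8$.

Start the associated diffusion at $y\in\mathcal G_2$, and let $s$ decrease from $0$ to $-1$. Stop it when it reaches operator-norm distance $\delta$ from $y$, so that it stays in $\mathcal G_1$. Early stopping requires $\sup_\tau\|\zeta_\tau\|>\delta/2$, which is rare by Lévy's maximal inequality and (A.1).

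Apply Dynkin's formula, using continuity to pass to the limit $s\downarrow-1$. It bounds $|\psi_0(y)-u(y)|$ by the supremum of the residual plus $CM\delta^{-3}$ times the probability of early stopping. Both terms are negligible. ∎

### C. Evaluating the Input

Let $\mathbb P(\mathrm dx)=\mathcal Z_0^{-1}e^{-T\tilde v(Ax)}\mathbb G_{I-\Theta}(\mathrm dx)$, where $\mathcal Z_0$ normalizes the law.

Under the untilted input $\mathbb G_{I-\Theta}$, the output has law $\mathbb G$. A covariance calculation shows that $Ax-y$ is then independent of $y$ and has law $\mathbb G_\Gamma$. It follows that

$$\frac{\mathrm d\mathbb P_y}{\mathrm d\mathbb G}=\frac{e^{-T\psi_0}}{\mathcal Z_0}.$$

Substituting into (4) gives

$$\mathcal C[\mathbb P]=-\log\mathcal Z_0+T\big\{\mathbb E(f-\tilde f)(x)-\mathbb Eb(x)+\mathbb E(\tilde u-\psi_0)(y)\big\}. \tag{D.6}$$

We have $\mathcal Z_0\ge\mathbb E_{\mathbb G}[e^{-T\psi_0};\mathcal G_2]$. By Lemma 7 and (C.2), $-\log\mathcal Z_0$ exceeds $-\log\mathcal Z$ by at most a negligible amount.

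Under $\mathbb P$, the matrix $Ax$ has a law proportional to $e^{-T\tilde v}\mathbb G_A$. Since $I\preceq A\preceq2I$, Lemma 4 gives $\Pr(s_{\min}(x)\le r)\le C^Tr^{2(T-M+1)}$. Hence $\{x\notin\mathcal G_3\}$ is rare, and by (A.1) so is $\{y\notin\mathcal G_2\}$. Lemmas 5 and 7 now show that the last two expectations in (D.6) are negligible.

For the first expectation, Lemma 2 and a dyadic sum give

$$0\le\mathbb E(f-\tilde f)(x)\le CM\delta^{-1}\,\mathbb E\big[s_{\min}(x)^{-2};\ s_{\min}(x)<\delta\big]\le C^T\delta^{2(T-M)-1}.$$

This is also negligible. Thus $\mathcal C[\mathbb P]\le-\log\mathcal Z$ up to a negligible term. In particular, $\mathcal C[\mathbb P]\le CTM\delta^{-3}$ by (C.2).

The input $\mathbb P^\circ$ in (9) is $\mathbb P$ conditioned on $Ax\in\mathcal G_1$. The complementary event is rare; call its probability $q$. The indicator of this event carries at most $2\sqrt q$ nats of information about $y$. Since $f\ge0$, the chain rule for relative entropy gives

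$$(1-q)\,\mathcal C[\mathbb P^\circ]\le\mathcal C[\mathbb P]+2\sqrt q.$$

Both $\sqrt q$ and $q\,\mathcal C[\mathbb P]$ are negligible. Therefore

$$\mathcal C[\mathbb P^\circ]\le-\log\mathcal Z+\varepsilon/10. \tag{D.7}$$

Lemma 1, (C.3), and (D.7) prove Theorem 1 and part 1 of Theorem 2.

If an input is within $\Delta$ of optimal, the same two bounds give $\mathrm{KL}(\mathbb P_y\|\mathbb Q')\le\Delta+\varepsilon/5$. The densities of $\mathbb Q$ and $\mathbb Q'$ both dominate $e^{-Tu}\mathbf 1_{\mathcal G_3}/\mathcal Z'$. Their total variation distance is thus at most $1-\mathcal Z_3/\mathcal Z'\le\varepsilon/10$. Pinsker's inequality and the triangle inequality prove part 2. ∎

## Appendix E: Proof of Log-Concavity

Under $\mathbb Q$, the matrix $R=yy^\dagger$ lives on the convex set $\{R\succeq\delta^2I\}$. Up to a constant, its log-density is

$$(T-M)\log\det R-T\operatorname{tr}R-Tf-T(u-f).$$

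Since $f$ is convex in $R$, it suffices to compare the curvatures of the first and last terms.

Write $y=PU$, where $P=R^{1/2}$ and $UU^\dagger=I$. For small Hermitian $k$, the matrix $P(I+k)P$ is the Gram matrix of $y+Ph$, with

$$h=\big(\sqrt{I+k}-I\big)U=\tfrac12kU-\tfrac18k^2U+O(\|k\|^3).$$

Put $G(h)=(u-f)(y+Ph)$. By (A.3), $|\mathrm DG(0)[k^2U]|\le C\delta^2\|k\|_F^2$.

By (A.3) and Cauchy's estimate, the Hessian of $G$ at $0$ has norm at most $C\delta^2$ as a map from the operator norm to itself. This also bounds its eigenvalues. The Hessian is symmetric, so $|\mathrm D^2G(0)[kU,kU]|\le C\delta^2\|k\|_F^2$.

The second derivative of the log-density in the direction $PkP$ is therefore at most

$$-\big(T-M-CT\delta^2\big)\|k\|_F^2.$$

For $C_0\ge e$, condition (7) gives $(T-M)/T\ge1/\log(1/\delta)\ge\delta$. The second derivative is thus non-positive, which proves part 3 of Theorem 2. ∎

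## Appendix F: Proof of Theorem 3

We bound the Lagrange multipliers by exhibiting a strictly feasible input. Let $R^\star$ attain $\xi^\star$, and put $a=\theta/20$. Fix $X_0$ with

$$X_0X_0^\dagger=(1-3a)R^\star+aT\rho I.$$

Let $X=X_0+E$, where $E$ is uniform on the operator-norm ball of radius $r=a^{3/2}\sqrt{T\rho}$.

*Power.* Since $E$ has mean zero, $\mathbb E\|X\|_F^2\le(1-2a+a^3)MT\rho\le(1-a)MT\rho$.

*Sensing.* We have $EE^\dagger\preceq a^2X_0X_0^\dagger$. Hence $XX^\dagger\succeq(1-a)^2X_0X_0^\dagger\succeq(1-5a)R^\star$, and

$$\xi\le\frac{\xi^\star}{1-5a}\le\xi^\star+10a\bar\xi\le\xi_0-\frac{\theta\bar\xi}2.$$

*Rate.* A Gaussian matrix with entry variance $r^2/(36T)$ lies in the ball with probability at least $1/2$. The ball therefore has volume at least $\frac12\big(\pi r^2/(36T)\big)^{MT}$. The entropy of the zero-forcing output is at least the logarithm of this volume. For $\gamma\rho\ge1$, every feasible input has output entropy at most $MT\log(2\pi e\rho)$. Our input thus falls short of $\mathcal I^\star(\rho,\xi_0)$ by at most $CMT\log(1/a)$.

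Mutual information is concave, the constraints are affine, and this input verifies Slater's condition. Hence

$$\mathcal I^\star(\rho,\xi_0)=\min_{\nu,\beta\ge0}\big\{\mathcal V(\nu,\beta)+\nu MT\rho+\beta\xi_0\big\}.$$

A minimizer has $\nu>0$, because $\mathcal V(0,\beta)=\infty$. Testing (3) at a minimizer with the above input gives

$$\nu aMT\rho+\beta\theta\bar\xi/2\le CMT\log(1/a).$$

The minimizer therefore lies in the range stated in Theorem 3, for some $\Lambda\ge1$ depending only on $\theta$.

Throughout that range, $\omega(T/\nu)\le\Lambda\,\omega(T\rho)$. Thus $B\le\Lambda^2$ and $\delta^{12}\le\Lambda/(\gamma\rho)$. Take $S=C_0^{24}\Lambda^{25}$. If $\gamma\rho\ge S$ and $T\ge2M$, then $B\delta\le1$ and

$$\varepsilon\le(C_0^2\delta)^{T/2}\le\big(S/(\gamma\rho)\big)^{T/24}\le1.$$

Theorem 1 applies uniformly on the range, and (10) follows. ∎
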